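\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Pib}{\mathbf{\Pi}}
\newcommand{\Lb}{\mathbf{\Lambda}}
\newcommand{\Ellb}{\mathbf{L}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{A Counting Proof and a Correction of the Denoising Loss Bound\\ for Neural Network based Universal Discrete Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bound of Moon (2017) on the excess loss of a neural network denoiser that minimizes the \emph{empirical estimated loss}. The bound cannot be proved in its stated generality: we give a counterexample for every value of the weight bound $B$. We then prove a corrected theorem by a short counting argument whose only outside ingredient is Hoeffding's inequality. The corrected bound holds for \emph{all} weights and \emph{all} clean sequences, and for a fixed network it is of order $\sqrt{(\log n)/n}$ instead of $n^{-1/4}$. It implies Moon's inequality, with the original constants, once either $B$ or the data length $n$ exceeds an explicit threshold. On the networks in our counterexample, the threshold for $B$ is optimal up to a logarithmic factor.
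\end{abstract}

\section{Introduction}

In universal discrete denoising, an arbitrary sequence over a finite alphabet has to be recovered from the output of a known discrete memoryless channel (DMC). The DUDE of \citet{dude} competes with all sliding-window denoisers of order $k$ by keeping separate counts for each context, so its guarantee needs a data length $n$ exponential in $k$. Neural DUDE \citep{ndude} replaces the counts by one network, trained on the noisy data through an unbiased estimate of the loss.

To explain why this permits longer windows, \citet[Theorem 1]{moon} stated a finite-sample bound on the excess true loss of the network with the least estimated loss. His argument smooths the decision rule near its boundaries and then uses McDiarmid's inequality, symmetrization, and a layerwise contraction of Rademacher complexities. We know of no other proof and of no earlier correction. The later bound of \citet{park} concerns a different scheme and assumes that the trained network is accurate.

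In this paper, we show that Moon's statement is false without a further hypothesis, and we give a simpler proof of what can be saved. The idea is to reveal all noisy symbols outside one residue class modulo $k+1$. The contexts in that class are then fixed, and its symbols are still independent. Hence it suffices to count the ways in which the network can label a fixed list of contexts, and to take a union bound. None of the four steps above is needed.

The ingredients have precedents. Conditioning on residue classes comes from \citet{dude}, and \citet[Lemma 2 and Theorem 3]{sdude} apply it to the estimated loss; theirs is the closest earlier argument to ours. Counting activation patterns one layer at a time is the method of \citet{bmm} and \citet{bhlm}. We avoid their use of real algebraic geometry by treating products of weights as new variables, a device that goes back to \citet{maass}. What remains is the classical count of halfspaces \citep{cover}. Our counterexample builds on the observation of \citet[Section V]{ord} that parities can mislead the loss estimator.

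Section \ref{sec:notation} fixes the setting, Section \ref{sec:main} states the results, and Section \ref{sec:proof} contains the whole proof of the upper bounds. Section \ref{sec:conclusion} lists open questions. The counterexamples, on which the upper bounds do not depend, are in the Appendix.

\section{Notations and Preliminaries}\label{sec:notation}

We keep the setting of \citet{moon}. The clean, noisy and reconstruction alphabets $\mcX,\mcZ,\hat{\mcX}$ are finite. An individual sequence $x^n\in\mcX^n$ enters a DMC whose matrix $\Pib$ has full row rank. Thus $Z_1,\ldots,Z_n$ are independent, with $\mathbb{P}(Z_i=z)=\Pib(x_i,z)$. Reconstructing $x$ as $\hat x$ costs $\Lb(x,\hat x)$. The context of position $i$ is $\Cb_i=(Z_{i-k}^{i-1},Z_{i+1}^{i+k})$, padded in any fixed way at the two ends. To exclude trivial cases, we take $n>k\ge1$, $|\hat{\mcX}|\ge2$ and $0<\delta<1$. Logarithms are natural.

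Let $\mcS$ be the set of \emph{single-symbol denoisers} $s:\mcZ\to\hat{\mcX}$, and put $\boldsymbol{\rho}(x,s)=\sum_z\Pib(x,z)\Lb(x,s(z))$. The \emph{estimated loss} is the matrix $\Ellb=\Pib^\top(\Pib\Pib^\top)^{-1}\boldsymbol{\rho}$. Since $\Pib\Ellb=\boldsymbol{\rho}$, it is unbiased:
\begin{equation}\label{eq:unbiased}
\mathbb{E}\,\Ellb(Z_i,s)=\mathbb{E}\,\Lb(x_i,s(Z_i))\qquad\text{for each fixed } s\in\mcS.
\end{equation}
We write $C_{\max}=\max_{z,s}|\Ellb(z,s)|+\max_{x,\hat x}|\Lb(x,\hat x)|$.

\subsection{Neural DUDE}

The network reads the one-hot encoding of a context, a vector of dimension $n_0=2k|\mcZ|$. It has $L\ge1$ fully connected hidden layers of widths $n_1,\ldots,n_L$, with activation $(t)_+=\max\{0,t\}$. As in Moon's parameter count, there are no biases. A final linear layer gives scores $(o_s)_{s\in\mcS}$, which are passed to a softmax. With weights $\wb$ and input $\cb$, the network selects the $s$ of largest probability, equivalently of largest score. We denote it by $s[\wb](\cb)$, breaking ties by a fixed order on $\mcS$. The average estimated and true losses are
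\[
\bar{\Ellb}_n[\wb]=\frac1n\sum_{i=1}^n\Ellb\big(Z_i,s[\wb](\Cb_i)\big),\qquad
\bar{\Lb}_n[\wb]=\frac1n\sum_{i=1}^n\Lb\big(x_i,s[\wb](\Cb_i)(Z_i)\big).
\]

Let $\mathcal{W}$ be the set of $\wb$ for which the incoming weights of each node have Euclidean norm at most $B$. Multiplying all weights by $t>0$ multiplies all scores by $t^{L+1}$ and leaves $s[\wb]$ unchanged. Therefore \emph{the class of denoisers is the same for every $B>0$}.

\section{Main Results}\label{sec:main}

Let $\hat{\wb}$ and $\wb^\star$ be any minimizers over $\mathcal{W}$ of $\bar{\Ellb}_n$ and $\bar{\Lb}_n$, respectively. Put $M=\prod_{\ell=1}^Ln_\ell$ and $\tilde C=(2B)^{L+1}\sqrt{M|\mcS|/2}$. Theorem 1 of \citet{moon} asserts that, for every $x^n$, with probability at least $1-\delta$,
\begin{equation}\label{eq:moon}
\bar{\Lb}_n[\hat{\wb}]-\bar{\Lb}_n[\wb^\star]\le 2C_{\max}\,\epsilon_B,\qquad
\epsilon_B\triangleq4|\mcS|\sqrt{\tilde C\sqrt{\frac kn}}+(2k+1)\sqrt{\frac{2\log(2/\delta)}{n}}.
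\end{equation}
Our version uses the quantities
\[
D\triangleq k|\mcZ|(2L+|\mcS|^2)M,\qquad
\lambda\triangleq1+\log\Big(1+\frac n{k^2}\Big),\qquad
\epsilon\triangleq\sqrt{\frac{2(k+1)}{n}\Big(D\lambda+\log\frac{2(k+1)}{\delta}\Big)}.
\]

\begin{theorem}\label{thm:main}
For every $B>0$ and $x^n\in\mcX^n$, with probability at least $1-\delta$,
\[
\bar{\Lb}_n[\hat{\wb}]-\bar{\Lb}_n[\wb^\star]\le2C_{\max}\,\epsilon .
\]
On the same event, \eqref{eq:moon} holds exactly as written if either
\[
\textup{(i)}\ \ (2B)^{2L+2}\ge kL\log(eLM)\qquad\text{or}\qquad
\textup{(ii)}\ \ n\ge\frac{|\mcS|L^2Mk^3\lambda^2}{8(2B)^{2L+2}}.
\]
\end{theorem}

\noindent\emph{Remark:} Condition (i) does not involve $n$. For example, for three layers of 128 nodes and $k\le180$, it holds whenever $B\ge2$. Condition (ii) holds for all large $n$ once the network and $B$ are fixed, and then $\epsilon/\epsilon_B\to0$ for fixed $\delta$.

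As in \citet{moon}, the loss bound comes from uniform concentration.

\begin{theorem}\label{thm:uniform}
For every $B>0$ and $x^n\in\mcX^n$, with probability at least $1-\delta$,
\[
\sup_{\wb\in\mathcal{W}}\big|\bar{\Ellb}_n[\wb]-\bar{\Lb}_n[\wb]\big|\le C_{\max}\min\{1,\epsilon\}.
\]
Under \textup{(i)} or \textup{(ii)}, we have $\min\{1,\epsilon\}\le\epsilon_B$.
\end{theorem}

\noindent\emph{Remark:} The bound in Moon's Theorem 2 has a free parameter $\gamma$, and its minimum over $\gamma$ is $C_{\max}\epsilon_B$. So that theorem is also recovered under (i) or (ii). His conclusion that $k=o(\sqrt n)$ suffices for uniform concentration, when the hidden layers are fixed, needs neither condition, because then $\epsilon^2=O(\lambda k^2/n)\to0$.

The next result, proved in the Appendix, shows that \eqref{eq:moon} itself does need an extra condition.

\begin{proposition}\label{prop:false}
There are a channel and a loss, with $|\mcX|=|\mcZ|=12$, $|\hat{\mcX}|=2$ and $C_{\max}=3$, that have the following property. Let $k$ be a multiple of $4800$, $n=k^3/1600$, $L=1$ and $n_1=3k$. Then there is an $x^n$ such that, for every $B>0$ and every choice of the minimizers,
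\[
\mathbb{P}\Big(\bar{\Lb}_n[\hat{\wb}]-\bar{\Lb}_n[\wb^\star]>\tfrac1{200}\Big)\ge\tfrac1{200}.
\]
\end{proposition}

\noindent\emph{Remark:} For these parameters and $\delta=1/400$, we have $\epsilon_B=O(Bk^{-1/4}+k^{-1/2})$. Hence there is an absolute constant $c>0$ such that Moon's assertion fails whenever $k$ is large and $(2B)^4\le ck$. In particular, it fails for each fixed $B$. By (i), it holds for the same networks when $(2B)^4\ge k\log(3ek)$. If $B$ may be small, it fails even for the binary symmetric channel (Appendix \ref{app:bsc}).

The gap in the original argument is in its Lemma 2. The expected cost of smoothing is bounded there by $2C_{\max}\gamma|\mcS|^2$, which presumes that the softmax output is seldom within $\gamma$ of a decision boundary. For small weights, however, the output is always close to the uniform vector, which lies on every boundary. The symmetrization in that lemma also attaches independent signs to dependent terms.

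\section{Proof of the Main Results}\label{sec:proof}

Lemma \ref{lem:union} reduces concentration to counting the labelings of fixed inputs. Lemma \ref{lem:halfspace} does the count for one linear test, and Lemma \ref{lem:network} applies it to each node of the network.

\subsection{Additional notations and definitions}

Let $r_i(s)=\Ellb(Z_i,s)-\Lb(x_i,s(Z_i))$. For fixed $s$, this is a function of $Z_i$ alone, with $|r_i(s)|\le C_{\max}$ and, by \eqref{eq:unbiased}, mean zero. Let $m=\lceil n/(k+1)\rceil$, and define
\[
\Gamma\triangleq\max_{\cb_1,\ldots,\cb_m\in\mathbb{R}^{n_0}}
\Big|\big\{(s[\wb](\cb_1),\ldots,s[\wb](\cb_m)):\wb\in\mathcal{W}\big\}\Big|.
\]
We use the inequality of \citet{hoeffding} in the following form. If $\xi_1,\ldots,\xi_q$ are independent, have mean zero and satisfy $|\xi_i|\le C$, then $\mathbb{P}(|\sum_i\xi_i|>C\sqrt{2qh})\le2e^{-h}$ for all $h>0$.

\subsection{Three lemmas}

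\begin{lemma}\label{lem:union}
Let $h=\log(2(k+1)\Gamma/\delta)$. With probability at least $1-\delta$,
\[
\sup_{\wb\in\mathcal{W}}\big|\bar{\Ellb}_n[\wb]-\bar{\Lb}_n[\wb]\big|\le C_{\max}\sqrt{2(k+1)h/n}.
\]
\end{lemma}

\begin{proof}
Let $I\subseteq\{1,\ldots,n\}$ be a residue class modulo $k+1$, and condition on $(Z_j)_{j\notin I}$. This fixes $\Cb_i$ for every $i\in I$, and does not change the law of $(Z_i)_{i\in I}$. As $|I|\le m$, the labeling $(s[\wb](\Cb_i))_{i\in I}$ now ranges over a fixed set of at most $\Gamma$ tuples $(s_i)_{i\in I}$. For each tuple, Hoeffding's inequality applies to $\sum_{i\in I}r_i(s_i)$. Hence, except with probability $2\Gamma e^{-h}=\delta/(k+1)$,
\[
\sup_{\wb\in\mathcal{W}}\Big|\sum_{i\in I}r_i\big(s[\wb](\Cb_i)\big)\Big|\le C_{\max}\sqrt{2|I|h}.
\]
Remove the conditioning and take a union bound over the $k+1$ classes. Add the resulting inequalities, use $\sum_I\sqrt{|I|}\le\sqrt{(k+1)n}$, and divide by $n$.
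\end{proof}

\begin{lemma}\label{lem:halfspace}
Let $\phi_1,\ldots,\phi_q$ be linear forms on $\mathbb{R}^d$. As $\theta$ ranges over $\mathbb{R}^d$, the pattern $(\one\{\phi_i(\theta)>0\})_{i\le q}$ takes at most $\binom{q+d}{d}$ values.
\end{lemma}

\begin{proof}
Let $T(q,d)$ be the largest possible number of patterns, so $T(0,d)=T(q,0)=1$. The set of $\theta$ that give one pattern of $\phi_1,\ldots,\phi_{q-1}$ is convex. If this pattern extends to $\phi_q$ in both ways, then $\phi_q\ne0$ and the set meets the hyperplane $\ker\phi_q$. Thus $T(q,d)\le T(q-1,d)+T(q-1,d-1)$, and Pascal's rule completes the induction.
\end{proof}

\begin{lemma}\label{lem:network}
$\log\Gamma\le D\lambda$.
\end{lemma}

\begin{proof}
Fix $\cb_1,\ldots,\cb_m$. At each hidden node, test whether its input is positive. As layer $L+1$, test whether $o_{s'}-o_s>0$ for each pair with $s$ before $s'$ in the tie-breaking order. The outcomes of these tests determine the labeling.

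Consider the weights that give prescribed outcomes, on all $m$ inputs, to all tests below layer $\ell$. Expand the quantity in a given test of layer $\ell$ over the paths $p=(j_0,\ldots,j_{\ell-1})$ through the earlier layers. On input $\cb_i$ it equals
\[
\sum_p\theta_p(\wb)\,v_{i,p},\qquad
v_{i,p}=(\cb_i)_{j_0}\prod_{t=1}^{\ell-1}\one\{\text{node $j_t$ of layer $t$ is positive on }\cb_i\}.
\]
Here $\theta_p(\wb)$ is the product of the weights along $p$ and into the tested node; for $\ell=L+1$, the last factor is a difference of two output weights. The $v_{i,p}$ are fixed by the prescribed outcomes, and $\theta$ does not depend on $i$. So Lemma \ref{lem:halfspace} applies with $d=n_0n_1\cdots n_{\ell-1}$. The number of outcome vectors of this test is at most
\[
\binom{m+d}{d}\le\big(e(1+m/d)\big)^d\le e^{\lambda d},
\]
because $m\le2n/k$ and $d\ge2k$. Now multiply these bounds over all tests, one layer after another. The values of $d$ add up to
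\[
\sum_{\ell=1}^Ln_0n_1\cdots n_\ell+\binom{|\mcS|}{2}n_0M\le n_0M\big(L+|\mcS|^2/2\big)=D.\qedhere
\]
\end{proof}

\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Lemmas \ref{lem:union} and \ref{lem:network} give the bound $C_{\max}\epsilon$, and the bound $C_{\max}$ always holds.

The comparison with $\epsilon_B$ is arithmetic. Let $a$ be the first term of $\epsilon_B$, and define $b>0$ by the second equation below:
\[
a^4=\frac{128|\mcS|^5(2B)^{2L+2}Mk}{n},\qquad b^2=\frac{4|\mcS|^3LMk^2\lambda}{n}.
\]
Since $2|\mcZ|\le|\mcS|$ and $2L+|\mcS|^2\le2L|\mcS|^2$, we have $D\le kL|\mcS|^3M$. Together with $k+1\le(2/\delta)^k$, this gives $\epsilon\le b+(k+1)\sqrt{2\log(2/\delta)/n}$. It therefore suffices to show that $b\le a$ or $a\ge1$.

Condition (ii) is exactly $b^4\le a^4$. For (i), put $\mu=\log(eLM)\ge1$. As $a$ increases with $B$, we may assume that $(2B)^{2L+2}=kL\mu$, and also that $a<1$. Then $n/k^2=128|\mcS|^5LM\mu/a^4$, so
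\[
\lambda\le\log\frac{129|\mcS|^5\,eLM\,\mu}{a^4}\le5+5|\mcS|+2\mu+\frac4a\le\frac{16|\mcS|\mu}{a}.
\]
It follows that $b^2=a^4\lambda/(32|\mcS|^2\mu)\le a^3\le a^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\bar{\Ellb}_n[\hat{\wb}]\le\bar{\Ellb}_n[\wb^\star]$,
\[
\bar{\Lb}_n[\hat{\wb}]-\bar{\Lb}_n[\wb^\star]
\le\big(\bar{\Lb}_n[\hat{\wb}]-\bar{\Ellb}_n[\hat{\wb}]\big)+\big(\bar{\Ellb}_n[\wb^\star]-\bar{\Lb}_n[\wb^\star]\big).
\]
Apply Theorem \ref{thm:uniform} to both terms.
\end{proof}

\section{Concluding Remarks and Future Work}\label{sec:conclusion}

The estimation error of these denoisers is controlled by the number of labelings the architecture can produce, and the size of the weights plays no role. Counting labelings gives a bound for all parameter values and recovers \eqref{eq:moon} under either of two explicit conditions. Without any condition, \eqref{eq:moon} is false.

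Lemma \ref{lem:union} accepts any estimate of $\Gamma$, so the sharper counts of \citet{bhlm} could be used to improve the dependence on depth. We have not closed the logarithmic gap between condition (i) and Proposition \ref{prop:false}. The channel in that proposition has noiseless components, and we do not know whether \eqref{eq:moon} always holds for the binary symmetric channel when, say, $B=1$. Finally, like Moon's theorem, ours concerns the minimizer of the estimated loss, not the weights found by gradient descent on a surrogate.

\appendix
\section{Detailed proofs}

In both examples we ignore the norm constraint, since rescaling restores it. The coordinates of an unpadded one-hot context add up to $2k$, so on such contexts constants are available as linear forms.

\subsection{Proof of Proposition \ref{prop:false}}

The network will memorize the parities of order $k^2$ noise blocks, each of length $k$. A parity and the context together reveal the central symbol. Each block is identified by a density and a frequency, which can be read from many positions in the block.

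\paragraph{Channel and loss.}
Let $\mcX=\mcZ=\{0,1,*\}\times\{0,1\}\times\{-1,1\}$ and $\hat{\mcX}=\{0,1\}$. The channel turns a first coordinate $0$ into $1$ with probability $1/2$, and changes nothing else. Its matrix is triangular with nonzero diagonal, hence invertible. Let $\Lb((y,v,u),\hat x)$ be $\one\{y\ne\hat x\}$ for $y\in\{0,1\}$, and $0$ for $y=*$. Fix $(v,u)$ and write $s_y=s(y,v,u)$. Solving $\Pib\Ellb=\boldsymbol{\rho}$ gives
\begin{equation}\label{eq:table}
\Ellb((*,v,u),s)=0,\qquad\Ellb((1,v,u),s)=1-s_1,\qquad\Ellb((0,v,u),s)=s_0+2s_1-1.
\end{equation}
In particular, $C_{\max}=3$.

\paragraph{Clean sequence.}
Put $F=k/4800$. Concatenate $kF$ segments of length $3k$, one for each pair $(j,f)$ with $1\le j\le k$ and $1\le f\le F$. The total length is $n=k^3/1600$. The middle $k$ positions of a segment form its \emph{block}. In segment $(j,f)$, define $x_i=(y_i,v_i,u_i)$ as follows.
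\begin{itemize}
\item $y_i=0$ in the block, and $y_i=*$ elsewhere.
\item $v_i=\one\{(i\bmod k)<j\}$.
\item The $u_i$ are independent random signs with $\mathbb{E}u_i=\cos(2\pi fi/k)$. We fix them at the end.
\end{itemize}
Let $\mathcal{I}$ be the union of the blocks, so $|\mathcal{I}|=n/3$. Then $Z_i=(Y_i,v_i,u_i)$, where $(Y_i)_{i\in\mathcal{I}}$ are independent fair bits, independent of the signs. Outside $\mathcal{I}$, both the true and the estimated loss vanish. For $i\in\mathcal{I}$, the context lies inside the segment of $i$ and covers the rest of its block. The network can select the constant map $s^0\equiv0$ throughout $\mathcal{I}$, so $\bar{\Lb}_n[\wb^\star]=0$.

\paragraph{Reduction to one network.}
For $i\in\mathcal{I}$, let $G_i(s)=2Y_i-1-\Ellb(Z_i,s)$. By \eqref{eq:table}, this equals $s_1$ if $Y_i=1$, and $-s_0-2s_1$ if $Y_i=0$. In both cases $G_i(s)\le\Lb(x_i,s(Z_i))$. Moreover, $\hat{\wb}$ maximizes $\sum_{i\in\mathcal{I}}G_i(s[\wb](\Cb_i))$.

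Let $s^1(y,v,u)=\one\{y=1\}$, so that $G_i(s^0)=0$ and $G_i(s^1)=3Y_i-2$. Suppose that some $\wb$, which may depend on the data, selects $s^{g_i}$ with $g_i\in\{0,1\}$ at each $i\in\mathcal{I}$. Then
\begin{equation}\label{eq:V}
\bar{\Lb}_n[\hat{\wb}]\ge V\triangleq\frac1n\sum_{i\in\mathcal{I}}g_i(3Y_i-2).
\end{equation}

\paragraph{The network.}
For $1\le h\le k$, let $A_h$ be the set of $f'$ for which block $(h,f')$ has an odd number of positions with $Y_i=1$. Set $\psi_0=0$, and consider the following linear forms in the encoded context $\Cb_i$:
\[
J=\sum_{t=1}^kv_{i+t},\qquad
\Sigma=\sum_{0<|t|\le k}\one\{Y_{i+t}=1\},\qquad
\psi_h=\frac2k\sum_{t=1}^ku_{i+t}\sum_{f'\in A_h}\cos\frac{2\pi f't}{k}.
\]
Their coefficients do not depend on $i$. For $i$ in block $(j,f)$, we have $J=j$, $\Sigma\in\{0,\ldots,k-1\}$ and $|\psi_h|\le2F\le k/2$. Therefore
\begin{align*}
\psi_j&=\sum_{h=1}^k\Big[\big(\psi_h-\psi_{h-1}+k(2J-2h+1)\big)_+-\big(k(2J-2h+1)\big)_+\Big],\\
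\Sigma\bmod2&=(\Sigma)_++2\sum_{h=1}^{k-2}(-1)^h(\Sigma-h)_+ .
\end{align*}
Indeed, the bracket equals $\psi_h-\psi_{h-1}$ for $h\le j$ and vanishes for $h>j$. The second expression vanishes at $0$ and has slope $(-1)^h$ on $[h,h+1]$. Adding one constant node, we have $2k+(k-1)+1=3k$ hidden nodes. With them, form the scores
\[
o_{s^0}=1,\qquad o_{s^1}=1+\psi_j-\tfrac14-k(\Sigma\bmod2),\qquad o_s=0\ \text{ for all other } s.
\]
At each $i\in\mathcal{I}$, this network selects $s^0$ or $s^1$, which defines $g_i$.

\paragraph{Analysis.}
Fix $i$ in block $(j,f)$, and condition on all the bits $Y$. All frequencies lie strictly between $0$ and $k/2$. Orthogonality of sinusoids and independence of the signs give
\[
\mathbb{E}(\psi_j\mid Y)=\one\{f\in A_j\}\cos\frac{2\pi fi}{k},\qquad
\operatorname{Var}(\psi_j\mid Y)\le\frac4{k^2}\cdot\frac{k|A_j|}{2}\le\frac1{2400}.
\]
By Chebyshev's inequality, the event $E_i=\{|\psi_j-\mathbb{E}(\psi_j\mid Y)|\ge1/4\}$ has probability at most $1/150$.

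Suppose that $E_i$ does not occur, and note that $f\in A_j$ exactly when $\Sigma+Y_i$ is odd. If $g_i=1$, then $\Sigma$ is even and $\psi_j\ge1/4$, which forces $f\in A_j$ and hence $Y_i=1$. Conversely, if $f\in A_j$, $Y_i=1$ and $\cos(2\pi fi/k)\ge1/2$, then $\Sigma$ is even and $\psi_j>1/4$, so $g_i=1$. On $E_i$ we still have $g_i(3Y_i-2)\ge-2$. Thus, in all cases,
\[
g_i(3Y_i-2)\ge\one\{f\in A_j,\ Y_i=1\}\,\one\{\cos(2\pi fi/k)\ge\tfrac12\}-3\cdot\one\{E_i\}.
\]
The event $\{f\in A_j,\ Y_i=1\}$ has probability $1/4$. As $i$ runs through a block, $fi/k$ is equidistributed modulo $1$ over the multiples of $1/q$, where $q=k/\gcd(f,k)$. The condition on the cosine therefore holds for a fraction $(2\lfloor q/6\rfloor+1)/q\ge1/5$ of the positions. Consequently,
\[
\mathbb{E}V\ge\frac13\Big(\frac1{20}-\frac3{150}\Big)=\frac1{100}.
\]
Fix signs $u^n$ with $\mathbb{E}(V\mid u^n)\ge1/100$. This specifies $x^n$. Since $V\le1$, for this sequence $\mathbb{P}(V>1/200)\ge1/200$, and \eqref{eq:V} finishes the proof.\qed

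\subsection{A binary example with small $B$}\label{app:bsc}

Take the binary symmetric channel with crossover probability $1/4$, the Hamming loss, and $x^n=(0,\ldots,0)$. Let $k=\lceil n^{1/4}\rceil$, $L=1$, $n_1=4^k$ and $B=2^{-k}$. Then $\epsilon_B\to0$ for each fixed $\delta$.

If $k<i<j\le n-k$ and $\Cb_i=\Cb_j$, then each of $Z_{j+1},\ldots,Z_{j+k}$ repeats a specified earlier symbol. This has probability at most $(3/4)^k$. Since $n^2(3/4)^k\to0$, the unpadded contexts are all distinct with probability tending to one. For each of the $4^k$ possible encoded contexts $\cb$, the hidden node $(\cb^\top\Cb_i-2k+1)_+$ is the indicator of $\Cb_i=\cb$. The output weights can then assign an arbitrary $s$ to each of the positions $k<i\le n-k$.

Here $\Ellb(z,s)=-1/2$ for the constant map $s\equiv z$, while the other three maps give $1/4$, $3/4$ and $3/2$. The $2k$ boundary terms are bounded, so $\hat{\wb}$ must select $s\equiv Z_i$ at all but $O(k)$ positions. Hence $\bar{\Lb}_n[\hat{\wb}]\to1/4$ in probability, whereas $\bar{\Lb}_n[\wb^\star]\le2k/n\to0$. This contradicts \eqref{eq:moon} for large $n$.\qed

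\end{document}
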